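\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Lower Bound for Slope Detection with Tent Inputs\\ in Convex Hybrid Neuron Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron detects slopes if it spikes to a transient input of given amplitude at some intermediate rates of rise, but not at very low or very high ones. Rubin, Signerska-Rynkowska and Touboul analyzed this behavior for tent inputs in the hybrid model $v'=F(v)-w+I$, $w'=bv-cw$ with $F$ convex, and argued that it persists outside the Type III case $c=0$. We determine exactly how far it can persist. Let $b,c>0$, and consider continuously differentiable convex nonlinearities $F$ that produce finite-time blow-up and have a resting state on the left branch of the voltage nullcline. If $b\le c^2\ln 2$, then no such neuron detects the slope of symmetric tents, at any amplitude. If $b>c^2\ln 2$, then some adaptive exponential neuron does. The boundary thus lies strictly inside the Type I region $b<c^2$. For tents whose falling slope is $\sigma\in(0,1]$ times their rising slope, the sharp constant is $\sigma\ln(1+1/\sigma)$. The lower bound needs no separation of timescales and comes from an integral inequality for a damped oscillator with a monotone coefficient. We also show that weak, brief inhibition facilitates some later excitatory pulse when the slope of $F$ at rest is below $2\sqrt b-c$, and facilitates none when it is above this value. If $F'\ge 2\sqrt b-c$ everywhere, then inhibition of any strength fails to facilitate, which gives counterexamples with $c>0$ to an earlier general statement.
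\end{abstract}

\noindent\textbf{Key words.} Slope detection, post-inhibitory facilitation, excitability, hybrid dynamical systems, rate-induced tipping.

\smallskip
\noindent\textbf{AMS subject classifications.} Primary: 37B55, 34C11. Secondary: 34A38, 34C12, 37N25.

\section{Introduction}
Hodgkin's classification \cite{hodgkin} sorts neurons by what they do under a constant current. Type I neurons begin repetitive firing at arbitrarily low frequency, Type II neurons begin at a positive frequency, and Type III neurons fire only transiently. Neurons of the last kind, found for example in the auditory brainstem, are also known for their responses to time-varying inputs \cite{dodla,meng}. One such response is \emph{slope detection}: an input of fixed amplitude evokes a spike only if it rises neither too slowly nor too quickly. Another is \emph{post-inhibitory facilitation} (PIF): an excitatory pulse that is too weak to fire a resting neuron succeeds when it follows an inhibitory pulse.

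Rubin, Signerska-Rynkowska and Touboul \cite{RST} began the rigorous study of both behaviors. They worked with a planar hybrid model that has a convex voltage nonlinearity $F$ and a linear adaptation variable with gain $b$ and decay rate $c$. The case $c=0$ is of Type III. For $c>0$, increasing a constant current removes the stable resting state through a Hopf bifurcation if $b>c^2$ and through a saddle-node bifurcation if $b<c^2$ \cite{touboul}; as in \cite{RST}, we call these cases Type II and Type I. A main message of \cite{RST} is that the two behaviors survive for $c>0$. However, the slope detection theorem given there\footnote{Theorem numbers and our comments on \cite{RST} refer to the arXiv version of that paper.} requires an amplitude that is large enough to evoke a spike and small enough to preserve the resting state. It does not say for which $b$ and $c$ such an amplitude can exist. The behavior of Type I neurons at amplitudes beyond the saddle-node is also left open there.

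In this work, we find the exact set of parameters $b,c>0$ for which slope detection is possible in this class of models. For the symmetric tent inputs of \cite{RST}, it is
\[
\frac{b}{c^2}>\ln 2 .
\]
When this inequality fails, no tent whose peak is at or below the saddle-node current evokes a spike, whatever its slope and whatever the convex nonlinearity. Every higher tent evokes a spike once it is shallow enough. When the inequality holds, we construct an adaptive exponential neuron that detects slopes. In particular, there are slope detectors of Type I. We prove the same dichotomy, with constant $\sigma\ln(1+1/\sigma)$, for tents that fall $\sigma$ times as fast as they rise, $0<\sigma\le1$.

The constant is not a bifurcation value of the autonomous system, since it depends on the shape of the input. The difficulty in the lower bound is that it must hold for all $F$, all amplitudes and all slopes, including those for which the response oscillates, while the inequality to be proved becomes an equality in the limit of fast voltage dynamics.

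We complement this result with a simpler one for PIF. For weak, brief inhibition followed by an excitatory pulse of finite duration, the outcome is decided by the sign of $F'(v^*)+c-2\sqrt b$, where $v^*$ is the resting voltage, whenever this quantity is nonzero. It follows that for $1/4\le b/c^2\le\ln2$, every neuron in the class shows this form of PIF and none detects the slope of symmetric tents.

Section~\ref{sec:model} states our assumptions and collects some identities. Section~\ref{sec:pif} treats PIF. Section~\ref{sec:slope} contains the main theorem, whose proof does not use section~\ref{sec:pif}. In section~\ref{sec:disc} we compare our results with earlier work and list what remains open.

\section{Neuron Model and Assumptions}\label{sec:model}
The model of \cite{RST} couples a voltage $v$ to an adaptation variable $w$:
\begin{equation}\label{eq:model}
v'=F(v)-w+I(t),\qquad w'=bv-cw .
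\end{equation}
A solution \emph{spikes} if $v\to+\infty$ in finite time. We only ask whether a first spike occurs, so the reset rule plays no role. Throughout, we assume the following.
\begin{description}
\item[(A1)] $b>0$ and $c>0$.
\item[(A2)] $F$ is convex and of class $C^1$, and $F>0$ on some half-line $[v_0,\infty)$, with $\int_{v_0}^\infty dv/F(v)<\infty$.
\item[(A3)] For $I=0$, system \eqref{eq:model} has a critical point $(v^*,w^*)$ with $F'(v^*)<0$.
\end{description}
The point $(v^*,w^*)$ is asymptotically stable, and we call it the \emph{resting state}. Inputs are bounded and piecewise continuous, and the neuron is at rest at $t=0$ unless stated otherwise. In \cite{RST} it is also assumed that there is no stable periodic orbit for $I=0$. Our general results do not need this hypothesis, and our examples satisfy it.

The steady-state current-voltage relation is the concave function
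\[
G(v)=\frac bc\,v-F(v).
\]
We have $G(v^*)=0$ and $G'(v^*)>0$. By (A2), $F(v)/v\to\infty$ as $v\to\infty$. Hence $G$ has a maximum $I_{SN}>0$, which is the saddle-node current. Let $v_{SN}$ be the smallest point at which it is attained, so that $G'>0$ on $(-\infty,v_{SN})$.

Replacing $(t,w,F,I)$ by $(ct,w/c,F/c,I/c)$ replaces $(b,c)$ by $(\rho,1)$, where
\[
\rho=b/c^2 .
\]
Theorems are stated in the original parameters. \emph{In the rest of this section and in all proofs, we take $c=1$ and $b=\rho$, and we write $\mu=1-\rho$.}

We use two sets of auxiliary variables. The first is $m=I-G(v)$ and $q=\rho v-w$. They satisfy
\begin{equation}\label{eq:mq}
v'=m+q,\qquad q'=\rho v'-q=\rho m-\mu q,\qquad m'=I'-G'(v)(m+q),
\end{equation}
where the last identity holds almost everywhere if $I$ is Lipschitz. In that case
\begin{equation}\label{eq:E}
E=\frac{q^2}{2\rho}+\int_v^{v_{SN}}\bigl(I-G(u)\bigr)\,du
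\quad\text{satisfies}\quad
E'=-m^2-\frac{\mu}{\rho}\,q^2+(v_{SN}-v)\,I' .
\end{equation}
This is a mixed potential of the kind introduced by Brayton and Moser \cite{BM}. It shows in particular that there are no periodic orbits when $\rho<1$ and $I$ is constant.

The second set is $x=v-v^*$ and $z=w-w^*$. As in \cite{RST}, we use the quadratic form
\begin{equation}\label{eq:N}
N=\tfrac12(\rho x^2+z^2),\qquad N'=\rho x\bigl(F(v)-F(v^*)\bigr)-z^2+\rho xI .
\end{equation}
For $x<0$, convexity shows that the secant slope $\bar F=(F(v)-F(v^*))/x$ is at most $F'(v^*)$. If $x<0$ and $I=0$, then $r=z/x$ obeys
\begin{equation}\label{eq:r}
r'=\rho-(1+\bar F)\,r+r^2 .
\end{equation}

The following facts are standard for this model, but we need them for time-varying inputs.

\begin{lemma}\label{lem:basic}
Let $|I|\le M$, and let $V>v^*$ be any number such that $G<-M$ on $[V,\infty)$.
\begin{enumerate}[(a)]
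\item Every solution that enters $\Gamma=\{v\ge V,\ w\le\rho v\}$ spikes. A solution with $v(0)<V$ and $w(0)<\rho V$ spikes if and only if $v$ reaches $V$.
\item A solution that does not spike exists for all $t\ge0$. It is bounded by a constant that depends on $M$ and on the initial condition, but not otherwise on $I$.
\item For a fixed input, the set of initial conditions that spike is open.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\Gamma$ we have $v'\ge-M-G(v)>0$, and $q'=\rho v'>0$ where $q=0$. Thus $\Gamma$ is forward invariant. Since $1/(-M-G)$ is integrable at infinity, solutions in $\Gamma$ spike. While $v\le V$ we have $w'\le\rho V-w$, which preserves $w<\rho V$. A solution as in (a) that reaches $V$ therefore enters $\Gamma$ and then exceeds $V$. This gives (a). It also gives (c), since $V$ can be taken as large as we like.

For (b), take $V$ so large that (a) applies, so that $v<V$ throughout. For $x\le0$, the first term of $N'$ in \eqref{eq:N} is at most $\rho F'(v^*)x^2$. For $0\le x\le V-v^*$ it is bounded. Hence $N'\le-aN+C$, with $a,C>0$ depending only on $M$, $V$ and the model.
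\end{proof}

\section{Post-Inhibitory Facilitation}\label{sec:pif}
An \emph{inhibitory pulse} is an input equal to $I_{inh}<0$ on $[0,t_i)$ and to zero afterwards. We call it \emph{brief} if the voltage satisfies $v'<0$ on $(0,t_i)$. This restriction is also made in \cite{RST}, and for each $I_{inh}$ it holds when $t_i$ is small. An \emph{excitatory pulse} has a constant amplitude $I_{exc}>0$ and a finite duration $\delta$.

\medskip
\noindent\textbf{Definition.} An inhibitory pulse that evokes no spike by itself \emph{facilitates} if there is an excitatory pulse that evokes no spike when applied at rest, but evokes one when applied with some delay after the end of the inhibition.
\medskip

This is the phenomenon described in \cite{dodla}. The formal definition in \cite{RST} demands more: the delays that lead to a spike must form a bounded interval, even when $\delta$ is allowed to be arbitrarily large. Our negative results exclude that stronger property too, as the remark below explains. Our positive result concerns only the definition just given.

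\begin{theorem}\label{thm:pif}
Suppose that (A1)--(A3) hold.
\begin{enumerate}[(i)]
\item If $F'\ge2\sqrt b-c$ on $\R$, then spiking is monotone in the input: if $I_1\le I_2$ and $I_1$ evokes a spike, then so does $I_2$. No inhibitory pulse facilitates.
\item If $F'(v^*)>2\sqrt b-c$, then there is $I_-<0$ such that no inhibitory pulse with $I_{inh}\ge I_-$ facilitates.
\item If $F'(v^*)<2\sqrt b-c$, then there is $I_-<0$ such that every brief inhibitory pulse with $I_{inh}\ge I_-$ facilitates.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} Theorem~3.1 of \cite{RST} asserts PIF, in the stronger sense, for every brief inhibitory pulse that keeps the neuron in the basin of the resting state. For $c>0$ that statement needs a further hypothesis. Take
\[
F(v)=e^v-v-2,\qquad b=1,\qquad c=3 .
\]
There is a resting state with $v^*\in(-2,0)$, and there is no periodic orbit by \eqref{eq:E}. Since $F'>-1=2\sqrt b-c$, part (i) applies. An excitatory pulse that evokes a spike after the inhibition therefore evokes one from rest. By Lemma~\ref{lem:basic}(c), it then evokes one at all long delays, so the successful delays never form a nonempty bounded set. The argument of \cite{RST} follows a firing threshold curve as the constant current increases, but for $c>0$ this curve ceases to exist beyond $I_{SN}$. This objection does not concern the case $c=0$.

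\begin{proof}[Proof of Theorem~\ref{thm:pif}]
(i) With $y=\sqrt\rho\,v-w$, the model becomes
\[
v'=F(v)-\sqrt\rho\,v+y+I,\qquad
y'=\sqrt\rho\,\bigl[F(v)-(2\sqrt\rho-1)v\bigr]+(\sqrt\rho-1)\,y+\sqrt\rho\,I .
\]
Each right-hand side is locally Lipschitz in $(v,y)$ and nondecreasing in the other state variable and in $I$. By Kamke's comparison theorem (see \cite{AS} for systems with inputs), ordered initial conditions and ordered inputs then give ordered solutions, for as long as both exist. Monotonicity of spiking follows from Lemma~\ref{lem:basic}(a). Inhibition followed by excitation is a smaller input than the excitation alone, so there is no facilitation.

(ii) Here $2\sqrt\rho<1$, so $\sqrt\rho>\rho$. Choose $v_-<v^*$ with $F'(v_-)\ge2\sqrt\rho-1$, and put $I_-=G(v_-)<0$. Replace $F$ on $(-\infty,v_-]$ by its tangent line at $v_-$. Part (i) applies to the modified model. For the constant input $I_-$, it has the constant solution $(v,y)=(v_-,(\sqrt\rho-\rho)v_-)$, which lies below the resting state in both coordinates. Its response to any input $I\ge I_-$ therefore satisfies $v\ge v_-$, and so it is also the response of the original model.

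(iii) We first show that a neuron is more excitable just below the resting state than at rest. Let $I=0$, let $\mathcal B$ be the open set of initial conditions that spike, and put
\[
Q^*=\inf\{Q>0:(v^*+Q,w^*)\in\mathcal B\}.
\]
This number is finite by Lemma~\ref{lem:basic}(a). Let $v^+>v^*$ be the second solution of $F(v)=F(v^*)$. On the ellipse $N\le\rho(v^+-v^*)^2/2$, we have $N'\le0$, with equality only at rest and at the non-critical point $(v^+,w^*)$. By LaSalle's principle, this closed ellipse lies in the open basin of the resting state. Hence $v^*+Q^*>v^+$, and both $v'$ and $w'$ are positive at $P=(v^*+Q^*,w^*)$.

Consequently, there is $e_0>0$ such that for $0<e<e_0$, the backward orbit of $P$ crosses the line $w=w^*-e$ transversally at a point with $v^*<v<v^*+Q^*$. Since $P$ is a limit of points of $\mathcal B$, there is $Q\in(0,Q^*)$, depending on $e$, with
\begin{equation}\label{eq:Q}
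(v^*+Q,\,w^*-e)\in\mathcal B,\qquad (v^*+Q,\,w^*)\notin\overline{\mathcal B}.
\end{equation}
The second statement holds because the flow is transversal to the segment $(v^*,v^*+Q^*)\times\{w^*\}$, which does not meet $\mathcal B$.

Now apply a brief inhibitory pulse. Near rest, \eqref{eq:N} gives $N'\le-aN+CI_{inh}^2$ for some $a,C>0$. If $|I_{inh}|$ is small, then whatever $t_i$ is, the solution stays in the ellipse above and satisfies $|z|<e_0$. At time $t_i$ we have $x<0$ and $z<0$, so $r>0$. Afterwards, and as long as $x<0$, \eqref{eq:r} gives
\[
r'\ge\rho-(1+F'(v^*))\,r+r^2 .
\]
This quadratic is positive on $[0,\infty)$, because $1+F'(v^*)<2\sqrt\rho$. Thus $r$ stays positive and cannot remain finite for all time, so $x$ vanishes at some first time. The solution cannot reach the resting state in finite time, so it is then at $(v^*,w^*-e)$ with $0<e<e_0$.

At that time, apply the excitatory pulse of amplitude $Q/\delta$ and duration $\delta$. As $\delta\to0$, its effect converges to the translation $(v,w)\mapsto(v+Q,w)$, as one sees by rescaling time by $\delta$. For small $\delta$, \eqref{eq:Q} shows that this pulse evokes a spike after the inhibition, but not from rest.
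\end{proof}

\section{Slope detection}\label{sec:slope}
Fix $\sigma\in(0,1]$. For an amplitude $A>0$ and a slope $\beta>0$, let $T=A/\beta$ and consider the tent
\begin{equation}\label{eq:tent}
I(t)=\begin{cases}
\beta t,&0\le t\le T,\\
A-\sigma\beta(t-T),&T\le t\le T+T/\sigma,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
The symmetric case $\sigma=1$ is the input used in \cite{RST}.

\medskip
\noindent\textbf{Definition.} The neuron displays \emph{slope detection at amplitude $A$} if the set of $\beta$ for which \eqref{eq:tent} evokes a spike is nonempty and is contained in a compact subset of $(0,\infty)$.
\medskip

This is the conjunction of the three conclusions of \cite[Theorem~4.1]{RST}. We do not require the set of slopes to be an interval.

A heuristic calculation suggests where the boundary lies. Take $c=1$, and suppose that $G'$ equals a large constant $\kappa$, so that the voltage is fast. During a long rise, $v'\approx\beta/\kappa$. Adaptation lags behind its steady state by $q\approx\rho\beta/\kappa$, and this lag acts as an additional current. After the peak, $v'$ relaxes at rate $\kappa$ towards $-\sigma\beta/\kappa$, so the voltage keeps rising for a time $\kappa^{-1}\ln(1+1/\sigma)$. Over this time $q$ hardly changes, while the input drops by $\rho_\sigma\beta/\kappa$, where
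\[
\rho_\sigma=\sigma\ln\Bigl(1+\frac1\sigma\Bigr).
\]
At the voltage maximum we therefore expect $G(v)=I+q\approx A+(\rho-\rho_\sigma)\beta/\kappa$. The tent should carry the voltage beyond its steady state for the current $A$ exactly when $\rho>\rho_\sigma$. Note that $\rho_\sigma$ increases with $\sigma$, from $0$ to $\rho_1=\ln2<0.7$.

Our main result says that no convex nonlinearity and no choice of timescales can lower this constant.

\begin{theorem}\label{thm:slope}
Let $b,c>0$ and $0<\sigma\le1$, and consider system \eqref{eq:model} with the input \eqref{eq:tent}.
\begin{enumerate}[(i)]
\item Suppose that $b\le\rho_\sigma c^2$ and that $F$ satisfies (A2)--(A3). If $A\le I_{SN}$, then $v(t)<v_{SN}$ for all $t\ge0$ and all $\beta>0$. In particular, there is no spike.
\item Suppose that $F$ satisfies (A2)--(A3). If $A>I_{SN}$, then all sufficiently small slopes evoke a spike.
\item Suppose that $b>\rho_\sigma c^2$. Then there are $\lambda,\eps,v_T,A>0$ such that
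\begin{equation}\label{eq:adex}
F(v)=-\lambda v+\lambda\eps\,e^{(v-v_T)/\eps}
\end{equation}
satisfies (A2)--(A3) and the neuron displays slope detection at amplitude $A$. This neuron has no periodic orbit for $I=0$, and it has a stable critical point with $F'<0$ for every constant input in $[0,A]$.
\end{enumerate}
Hence some neuron satisfying (A1)--(A3) with parameters $b,c$ displays slope detection at some amplitude if and only if $b>\rho_\sigma c^2$.
\end{theorem}

The last property in (iii) is the condition $A<\min(I_M,I_0)$ of \cite{RST}. The core of the proof of (i) is the following inequality for a linear system, which will be the adjoint of \eqref{eq:mq}. Convexity of $F$ enters through the monotonicity of its coefficient.

\begin{lemma}\label{lem:key}
Let $0<\sigma\le1$, $0<\rho\le\rho_\sigma$ and $\mu=1-\rho$. Let $L>0$, and let $\kappa$ be continuous and nondecreasing on $[0,L]$ and positive on $(0,L]$. Then the solution of
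\begin{equation}\label{eq:adj}
\varphi'=-\kappa\varphi-\rho\chi,\qquad \chi'=\kappa\varphi-\mu\chi,\qquad \varphi(0)=1,\quad\chi(0)=0
\end{equation}
satisfies
\[
\int_0^L\min\{\varphi,\ \sigma(1-\varphi)\}\,ds>0 .
\]
\end{lemma}

\begin{proof}
Extend $\kappa$ to $[0,\infty)$ by the constant $\kappa(L)$, and let $D(t)$ denote the integral over $[0,t]$. We show that $D(t)>0$ for all $t>0$. We use throughout that $\rho<0.7$ and $\mu>0.3$.

\emph{Step 1: Reduction to the first oscillation.} The function $W=\varphi^2+\rho\chi^2/\kappa$ tends to $1$ as $s\downarrow0$, since $\chi(s)=O(s\kappa(s))$. In the sense of Stieltjes measures on $(0,\infty)$,
\[
dW=-2\Bigl(\kappa\varphi^2+\frac{\rho\mu\chi^2}{\kappa}\Bigr)ds+\rho\chi^2\,d(1/\kappa)\le-2\kappa\varphi^2\,ds .
\]
Hence $\varphi<1$ for $s>0$, and the integrand of $D$ has the sign of $\varphi$.

The point $(\varphi,\chi)$ enters the open first quadrant and can cross the axes only counterclockwise. Let $s_1$ and $s_2$ be the first two zeros of $\varphi$, and let $s_3$ be the time of first return to the positive $\varphi$-axis. Each is set to $\infty$ if it does not exist. The function $D$ increases strictly on $[0,s_1)$ and on $(s_2,s_3)$. We claim that it suffices to prove, for every $\kappa$ as in the statement, that
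\begin{equation}\label{eq:goal}
D(t)>0\quad\text{for all finite } t\in[s_1,s_2].
\end{equation}
Indeed, \eqref{eq:goal} gives $D(t)>0$ for $0<t\le s_3$. If $s_3<\infty$, then $\varphi(s_3+\cdot)=a\tilde\varphi$, where $a=\varphi(s_3)\in(0,1)$ and $\tilde\varphi$ is obtained from \eqref{eq:adj} with coefficient $\kappa(s_3+\cdot)$. Since
\[
\min\{a\tilde\varphi,\ \sigma(1-a\tilde\varphi)\}\ge a\min\{\tilde\varphi,\ \sigma(1-\tilde\varphi)\},
\]
positivity extends to the next turn, and by induction to all turns. As $\kappa$ is bounded, only finitely many turns occur in a bounded time. This proves the claim.

From now on, assume $s_1<\infty$ and put
\[
\kappa_1=\kappa(s_1),\qquad \chi_1=\chi(s_1)>0,\qquad k=\max\{\kappa_1,\,0.8\}.
\]

\emph{Step 2: The gain on $[0,s_1]$.} Let $\xi=1-\varphi$ and $X=\int_0^s\chi$. From $(\varphi+\chi)'=-\chi$ we obtain $\varphi+\chi=1-X$, that is, $\chi=\xi-X$. On $(0,s_1]$,
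\[
0<\xi'=\kappa\varphi+\rho\chi\le k(\varphi+\chi)\le k .
\]
We may therefore regard $X$ as a function of $\xi\in[0,1]$, with $X=0$ at $\xi=0$ and $X=1-\chi_1$ at $\xi=1$. It satisfies $dX/d\xi\ge(\xi-X)/k$. Integrating, and using $1-e^{-u}\le2u/(2+u)$ for $u\ge0$, we find
\begin{equation}\label{eq:X}
X\ge\xi-k\bigl(1-e^{-\xi/k}\bigr)\ge\frac{\xi^2}{2k+\xi}.
\end{equation}

The integrand of $D$ equals $\varphi\,j(\xi)$, where $j(\xi)=\min\{1,\sigma\xi/(1-\xi)\}$ and $j(1)=1$. Direct integration gives $\int_0^1j\,d\xi=\rho_\sigma$. Since $\kappa_1\varphi\ge\kappa\varphi=\xi'-\rho X'$, integration by parts yields
\[
\kappa_1D(s_1)\ge\int j\,d\xi-\rho\int j\,dX=\rho_\sigma-\rho(1-\chi_1)+\rho\int X\,dj ,
\]
with all integrals taken over $0\le\xi\le1$. In the last one, substitute $p=j(\xi)$, so that $\xi=p/(p+\sigma)\ge p/(p+1)$. The right-hand side of \eqref{eq:X} increases with $\xi$, and $p/(p+1)\le1/2$. Thus
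\[
\int X\,dj\ge\frac1{2k+1/2}\int_0^1\Bigl(\frac p{p+1}\Bigr)^2dp=\frac{3/2-2\ln2}{2k+1/2},
\]
and we conclude that
\begin{equation}\label{eq:gain}
\kappa_1D(s_1)\ge\rho_\sigma-\rho+\rho\chi_1+\rho\,\frac{3/2-2\ln2}{2k+1/2}.
\end{equation}

\emph{Step 3: The loss on $[s_1,s_2]$.} Here $\varphi\le0$ and $\kappa\ge\kappa_1$, so $f=(\kappa_1-\kappa)\varphi\ge0$. Write \eqref{eq:adj} as
\[
\binom{\varphi}{\chi}'=J\binom{\varphi}{\chi}+f\binom{1}{-1},\qquad
J=\begin{pmatrix}-\kappa_1&-\rho\\ \kappa_1&-\mu\end{pmatrix}.
\]
Let $(\varphi_0,\chi_0)$ solve \eqref{eq:adj} with the constant coefficient $\kappa_1$. It is the first column of $e^{sJ}$. The off-diagonal entries of $e^{sJ}$ are proportional to those of $J$, so its upper right entry is $-\rho\chi_0/\kappa_1$. Also, $\binom{1}{-1}=-\kappa_1^{-1}J\binom10$, so the first component of $e^{sJ}\binom{1}{-1}$ is $-\varphi_0'/\kappa_1$. Variation of constants gives
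\[
\kappa_1\varphi(t)=-\rho\chi_1\,\chi_0(t-s_1)-\int_{s_1}^t\varphi_0'(t-s)f(s)\,ds .
\]
Put $n_0=\varphi_0+\chi_0$, so that $n_0'=-\chi_0$, and let $\gamma=\max\{0,-\inf n_0\}$. We have $\varphi_0\le1$ by Step 1. Integrating once more, we obtain for $t\in[s_1,s_2]$
\begin{equation}\label{eq:loss}
\begin{aligned}
\kappa_1\bigl(D(t)-D(s_1)\bigr)
&=-\rho\chi_1\bigl(1-n_0(t-s_1)\bigr)+\int_{s_1}^t\bigl(1-\varphi_0(t-s)\bigr)f(s)\,ds\\
&\ge-\rho\chi_1(1+\gamma).
\end{aligned}
\end{equation}
The terms $\rho\chi_1$ cancel when we add \eqref{eq:gain} and \eqref{eq:loss}. Since $\rho\le\rho_\sigma$, \eqref{eq:goal} will follow from
\begin{equation}\label{eq:final}
(2k+1/2)\,\gamma\chi_1<3/2-2\ln2=0.1137\ldots
\end{equation}

\emph{Step 4: Proof of \eqref{eq:final}.} The function $n_0$ solves
\[
n_0''+(\kappa_1+\mu)n_0'+\kappa_1n_0=0,\qquad n_0(0)=1,\quad n_0'(0)=0 .
\]
Let $\Delta=4\kappa_1-(\kappa_1+\mu)^2$. If $\Delta\le0$, then $\gamma=0$. Otherwise $\gamma=\exp\bigl(-\pi(\kappa_1+\mu)/\sqrt\Delta\bigr)$, and we bound $\Delta$ in two ways. From $4\kappa_1\mu\le(\kappa_1+\mu)^2$ we get $\Delta\le(\rho/\mu)(\kappa_1+\mu)^2$, so
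\[
-\ln\gamma\ge\pi\sqrt{3/7}>2.05>1.86\,(0.8+0.3).
\]
From $\Delta=4\rho-(\kappa_1-1-\rho)^2\le2.8$ we get
\[
-\ln\gamma\ge\pi(\kappa_1+0.3)/\sqrt{2.8}>1.86\,(\kappa_1+0.3).
\]
In all cases, $\gamma\le e^{-1.86(k+0.3)}$.

To bound $\chi_1$, consider $n=\varphi+\chi>0$ and $\omega=\chi/n\in[0,1]$ on $[0,s_1]$. Then $n'=-\omega n$, the function $\omega$ goes from $0$ to $1$, and
\[
\omega'=\kappa(1-\omega)-\mu\omega+\omega^2\le R(\omega):=k(1-\omega)-0.3\,\omega+\omega^2 .
\]
On $[0,1]$ we have $R(\omega)\ge0.8-1.1\,\omega+\omega^2>0$. By the Cauchy--Schwarz inequality,
\[
-\ln\chi_1=\int_0^{s_1}\omega\,ds\ge\int_0^1\frac{\omega\,d\omega}{R(\omega)}
\ge\frac{\bigl(\int_0^1\omega\,d\omega\bigr)^2}{\int_0^1\omega R(\omega)\,d\omega}=\frac{1.5}{k+0.9}.
\]
The left-hand side of \eqref{eq:final} is therefore at most
\[
H(k)=(2k+1/2)\exp\Bigl(-1.86\,(k+0.3)-\frac{1.5}{k+0.9}\Bigr).
\]
For $k\ge0.8$, we have $(\ln H)'\le2/2.1-1.86+1.5/1.7^2<0$. Hence
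\[
H(k)\le H(0.8)<2.1\,e^{-2.928}<0.113 ,
\]
which proves \eqref{eq:final} and the lemma.
\end{proof}

We next connect the lemma to the neuron. Consider the response to a tent, so that $m(0)=q(0)=0$. Fix a time $t>0$ at which it is defined, and solve \eqref{eq:adj} on $[0,t]$ with
\[
\kappa(s)=G'\bigl(v(t-s)\bigr).
\]
By \eqref{eq:mq}, the derivative of $\tau\mapsto\varphi(t-\tau)m(\tau)-\chi(t-\tau)q(\tau)$ is $\varphi(t-\tau)I'(\tau)$. Therefore
\begin{equation}\label{eq:dual}
m(t)=\int_0^t\varphi(s)\,I'(t-s)\,ds .
\end{equation}
For $T\le t\le T+T/\sigma$, we have $A-I(t)=\sigma\beta(t-T)$, and \eqref{eq:dual} becomes
\begin{equation}\label{eq:gap}
A-G(v(t))=\beta\Bigl[\int_0^{t-T}\sigma(1-\varphi)\,ds+\int_{t-T}^t\varphi\,ds\Bigr].
\end{equation}
These identities hold for every $\rho>0$, and also when $F$ is linear.

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
Steps 1 and 2 prove (i), Step 3 proves (ii), and Steps 4 and 5 prove (iii).

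\emph{Step 1: The first rise of the voltage ends below $v_{SN}$.} Let $\rho\le\rho_\sigma$ and $A\le I_{SN}$. By \eqref{eq:mq}, $v'=\beta t+o(t)$ near $t=0$. Let $t_1$ be the first positive time at which $v'=0$ or $v=v_{SN}$. If there is no such time, we are done by Lemma~\ref{lem:basic}(b). For $0<t\le t_1$, the coefficient $\kappa(s)=G'(v(t-s))$ is positive for $s>0$. It is nondecreasing, because $v$ increases and $G$ is concave. So Lemma~\ref{lem:key} applies with $L=t$.

Suppose that $t_1\le T$. Then \eqref{eq:dual} and the lemma give $m>0$ on $(0,t_1]$. Hence $q(t_1)>0$ by \eqref{eq:mq}, so $v'(t_1)>0$. Moreover, $G(v(t_1))<I(t_1)\le I_{SN}$, so $v(t_1)\ne v_{SN}$. This contradicts the definition of $t_1$, and so $t_1>T$.

If $t_1\le T+T/\sigma$, then \eqref{eq:gap} and the lemma give $G(v(t_1))<A\le I_{SN}$, so $v(t_1)<v_{SN}$.

It remains to consider $t_1>T+T/\sigma$. On $[0,t_1]$ we have $G(v)\ge0$, so $m\le I$ and $q'\le\rho I-\mu q$. Because $\sigma\le1$, the input lies below the symmetric tent that has the same falling side. Integrating that symmetric tent against the exponential kernel gives
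\[
q(t_1)\le\rho\int_0^\infty e^{-\mu s}\,I(T+T/\sigma-s)\,ds\le\frac\rho\mu\,A\,\frac{(1-e^{-\zeta})^2}{\zeta},
\qquad \zeta=\frac{\mu T}{\sigma}.
\]
The last fraction is maximal at a positive solution of $e^\zeta=1+2\zeta$. Since $e^{1.2}<3.4$, that solution exceeds $1.2$. The maximum is thus $4\zeta/(1+2\zeta)^2<4.8/3.4^2<3/7$. As $\rho/\mu<7/3$, we get $q(t_1)<A$. Now $I(t_1)=0$, so $0\le v'(t_1)=q(t_1)-G(v(t_1))$. Again $G(v(t_1))<I_{SN}$.

In every case, then, $t_1>T$, $v(t_1)<v_{SN}$ and $v'(t_1)=0$.

\emph{Step 2: No later oscillation reaches $v_{SN}$.} For $t\ge t_1$ we have $I'\le0$. The equation $q'=\rho v'-q$ shows that $q(t_1)>0$. As long as $q\ge0$,
\[
v''=F'(v)\,v'-q+I'\le F'(v)\,v'
\]
almost everywhere, and hence $v'\le0$. If $q$ never vanishes after $t_1$, we are done. Otherwise, let $t_2$ be its first zero after $t_1$. Then $v(t_2)<v_{SN}$ and $m(t_2)=v'(t_2)\le0$, that is, $I(t_2)\le G(v(t_2))$. Since $G$ increases strictly up to $v_{SN}$, the function $E$ in \eqref{eq:E} is negative at $t_2$. It is nonincreasing afterwards for as long as $v\le v_{SN}$. But $E\ge0$ whenever $v=v_{SN}$. The voltage therefore never reaches $v_{SN}$, which proves (i).

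\emph{Step 3: Shallow tents above $I_{SN}$ spike.} Let $\rho>0$ be arbitrary, and let $A>I_{SN}$. We have $(v-w)'=I-G(v)\ge I-I_{SN}$. If there is no spike, then during the time interval on which $I>I_{SN}$, the quantity $v-w$ increases by at least
\[
\Bigl(1+\frac1\sigma\Bigr)\frac{(A-I_{SN})^2}{2\beta}.
\]
By Lemma~\ref{lem:basic}(b), this increase is bounded independently of $\beta$. That is impossible for small $\beta$, which proves (ii).

\emph{Step 4: A linear neuron overshoots.} Let $\rho>\rho_\sigma$. Consider first $F(v)=-\lambda v$, for which $G(v)=\kappa v$ with the constant $\kappa=\lambda+\rho$. Both \eqref{eq:model} and \eqref{eq:adj} then have trace $-(\lambda+1)$ and determinant $\kappa$, so they are exponentially stable. The identity $\kappa\varphi=(\rho\chi-\mu\varphi)'$ gives $\int_0^\infty\varphi\,ds=\mu/\kappa$.

Take $\beta=1$ and $A=T$. Put $\ell=\ln(1+1/\sigma)$, and evaluate \eqref{eq:gap} at $t=T+\ell/\kappa$. As $T\to\infty$,
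\[
\kappa\bigl(A-\kappa v(t)\bigr)\longrightarrow\sigma\ell-(1+\sigma)\int_0^\ell\varphi(u/\kappa)\,du+\mu .
\]
Rescaling time in \eqref{eq:adj} shows that $\varphi(u/\kappa)\to e^{-u}$ uniformly on $[0,\ell]$ as $\lambda\to\infty$. The right-hand side then tends to $\rho_\sigma-1+\mu=\rho_\sigma-\rho<0$. We can thus fix $\lambda>1+2\sqrt\rho$, and then $A$, so that the response with $\beta=1$ exceeds $A/\kappa$.

Keep this $A$, and write $(v_\beta,w_\beta)$ for the linear response at slope $\beta$. By Sard's theorem, we can choose $v_T\in(A/\kappa,\max v_1)$ such that $v_1'(t_T)>0$, where $t_T$ is the first time at which $v_1=v_T$. By \eqref{eq:dual}, $|I-\kappa v_\beta|\le\beta\int_0^\infty|\varphi|\,ds$. By stability, we also have $|v_\beta|\le C\int I\,dt=O(1/\beta)$. Hence there are $0<\beta_-<\beta_+<\infty$ such that
\begin{equation}\label{eq:outside}
\sup_{t\ge0} v_\beta(t)\le\tfrac12\,(A/\kappa+v_T)<v_T\qquad\text{for all }\beta\notin[\beta_-,\beta_+].
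\end{equation}

\emph{Step 5: The overshoot becomes a spike.} Take $F$ as in \eqref{eq:adex}, with $\eps$ small. It satisfies (A2), and its minimum is at $v_T$. Put $v_\eps=v_T-\sqrt\eps$. For $v\le v_\eps$, the exponential term is at most $\eta=\lambda\eps\,e^{-1/\sqrt\eps}$, and its derivative is at most $\eta/\eps$. There is therefore a resting state with $v^*=O(\eta)$, and $F'(v^*)\to-\lambda$ as $\eps\to0$. Since $G(v_\eps)\to\kappa v_T>A$, each constant input in $[0,A]$ has a critical point with $v<v_\eps$. There $F'<0$, so this point is stable.

Variation of constants gives a constant $C$, independent of $\eps$, $\beta$ and $t$, such that
\begin{equation}\label{eq:close}
|v-v_\beta|+|w-w_\beta|+|v'-v_\beta'|\le C\eta
\end{equation}
until $v$ first reaches $v_\eps$. By \eqref{eq:outside}, if $\eps$ is small, then $v$ never reaches $v_\eps$ for any $\beta\notin[\beta_-,\beta_+]$. These slopes evoke no spike.

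Now let $\beta=1$. Since $\eta=o(\sqrt\eps)$, \eqref{eq:close} shows that $v$ reaches $v_\eps$ at a first time $t_\eps\le t_T$, and that $t_\eps\to t_T$. Put $\alpha=v_1'(t_T)/3$. We have $v'(t_\eps)\to3\alpha$ and $F(v_\eps)-\min F\to0$. So for small $\eps$,
\[
\min F-w+I\ge2\alpha\quad\text{at time } t_\eps .
\]
Let $V=v_T+1$. While $v\le V$, we have $w'\le\rho V-w$. Moreover, $w(t_\eps)$ is bounded as $\eps\to0$, and $|I'|\le1$. There is consequently a time $\tau>0$, independent of $\eps$, such that
\[
v'\ge\alpha+F(v)-\min F
\]
on $[t_\eps,t_\eps+\tau]$ until $v$ reaches $V$. For each $v>v_T$, $F(v)\to\infty$ as $\eps\to0$. Dominated convergence gives
\[
\int_{v_\eps}^V\frac{dv}{\alpha+F(v)-\min F}\longrightarrow0 .
\]
Thus $v$ reaches $V$ if $\eps$ is small. For small $\eps$ we also have $G<-A$ on $[V,\infty)$, so the neuron spikes by Lemma~\ref{lem:basic}(a). It therefore displays slope detection at amplitude $A$.

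Finally, let $I=0$. For small $\eps$ we have $F'(v^*)<-1-2\sqrt\rho$. By \eqref{eq:r}, in the half-plane $x<0$ we then have $r'>0$ on the ray $r=0$ and $r'<0$ on the ray $r=-\sqrt\rho$. Orbits cross these two rays in opposite senses, so no closed orbit winds around the resting state. The only other critical point is a saddle, and so index theory excludes periodic orbits. This proves (iii).
\end{proof}

Since $F'(v^*)<0$, the hypothesis of Theorem~\ref{thm:pif}(iii) holds automatically when $b\ge c^2/4$. As $1/4<\ln2$, the two theorems order the two behaviors.

\begin{corollary}\label{cor:order}
Suppose that (A1)--(A3) hold, and consider symmetric tents. If the neuron displays slope detection at some amplitude, then every sufficiently weak brief inhibitory pulse facilitates. The converse fails for every neuron with $1/4\le b/c^2\le\ln2$.
\end{corollary}

\section{Discussion}\label{sec:disc}
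Within the convex hybrid models, the possibility of slope detection with symmetric tents extends from the Type III case through the whole Type II region and into the Type I region, and it ends at $b/c^2=\ln2$. In the usual parameters of the adaptive exponential model \cite{BG}, with capacitance $C$, subthreshold adaptation conductance $a$ and adaptation time constant $\tau_w$, the necessary condition reads $a\tau_w>C\ln2$. It involves neither the leak conductance nor the shape of the spike-generating current. Above this value, Theorem~\ref{thm:slope} provides some neurons that detect slopes; it does not say that all of them do.

The closest earlier work is \cite{RST}, from which we have taken the model, the tent inputs and both questions. Its authors ask whether the slow escape past a saddle-node could let a Type I neuron ignore shallow inputs that peak above the bifurcation. Theorem~\ref{thm:slope}(ii) shows that in this model it cannot do so for arbitrarily shallow tents. It does not exclude a failure to spike at intermediate slopes. That regime is related to the inverse-square law of Ritchie, Karabacak and Sieber \cite{RKS} for temporary overshoots of a fold. A later paper by the authors of \cite{RST} treats phase locking under noise \cite{RST2}, and does not address the parameter range for slope detection. Selectivity to the timescale of an input has also been studied numerically in other models \cite{meng,adriaens}, and the idea that accommodation imposes a minimal rate of rise goes back at least to Hill \cite{hill}.

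Touboul and Brette \cite{TB} classified the subthreshold behavior of the adaptive exponential model, including oscillations, overshoot after current steps, and rebound. The value $2\sqrt b-c$ in Theorem~\ref{thm:pif} is one of the two slopes of $F$ at which a critical point changes from a node to a focus. For the exponential model it is therefore already present, in other notation, in their classification. Theorem~\ref{thm:pif} turns it into a criterion for facilitation for general convex $F$, with the negative parts resting on the standard theory of monotone systems \cite{AS}. The constant $\rho_\sigma$ has no such local interpretation.

A spike evoked by an input that never destabilizes the resting state is an instance of rate-induced tipping \cite{AWVC}. With separated timescales, tipping thresholds can be described by canards \cite{PW}. Without such a separation, tipping can be excluded by moving trapping regions or by monotonicity, as in the work of Kiers and Jones \cite{KJ}. A criterion that is unchanged by reparametrizing the input in time cannot give Theorem~\ref{thm:slope}(i), however. Tents with the same amplitude are all reparametrizations of one another. For every $b,c>0$, part (iii) supplies a neuron that does spike to a tent with $A<I_{SN}$, once $\sigma$ is small enough.

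Several questions remain. Our proof of the lower bound uses $\sigma\le1$, and we have not determined the sharp constant for tents that fall faster than they rise. We have not found the boundary within the quadratic or quartic families, which may be larger than $\ln2$. Theorem~\ref{thm:pif} leaves the case $F'(v^*)=2\sqrt b-c$ undecided in general. Finally, with several adaptation variables $w_j'=b_jv-c_jw_j$, the heuristic of section~\ref{sec:slope} points to the quantity $\sum_jb_j/c_j^2$. Lemma~\ref{lem:key} relies on rotation in the plane, and we do not know whether $\ln2$ remains a lower bound in that setting.

\end{document}
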